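# Mixed Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed optimization, an algorithm minimizes an expected convex loss using $T$ sampled losses and $m$ exact gradients of the expectation. The model was introduced as a way to exploit smoothness. We ask what it offers when the losses are only Lipschitz. In dimension $d\le T$, when each sample is evaluated at a fixed number $q\ge2$ of points, we show that the minimax error is
$$\frac{\sqrt d}{T}\Big(\frac Td\Big)^{2^{-m-1}}$$
up to logarithmic factors, for every $m\le d/8$. One exact subgradient therefore improves $T^{-1/2}$ to $d^{1/4}T^{-3/4}$, and about $\log\log T$ of them give $\sqrt d/T$. There the rate stalls until $m$ is of order $d$. We then show that this stall depends on the stochastic oracle. With $m\ge\lceil\sqrt d\rceil q^2$ exact subgradients, $T$ samples evaluated $q$ times each give error $O(1/\sqrt{qT})$, which is optimal when $m\le qT\le d/8$. Receiving a sampled function can thus be polynomially more useful than receiving any fixed number of its subgradients.

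---

Mahdavi [1, Chapter 7] proved that $O(\log T)$ full gradients improve the rate of stochastic optimization from $1/\sqrt T$ to $1/T$ when the losses are smooth. The argument subtracts from each stochastic gradient its value at an anchor point, and smoothness makes the difference small. A nonsmooth loss can have very different subgradients at nearby points, so this argument is unavailable. In this paper we show that the conclusion survives, and we determine what each additional full subgradient buys.

Section 1 describes the setting. Sections 2 and 3 present two algorithms, and Section 4 states the lower bounds and the resulting minimax rates. The algorithms are analyzed in Section 5, and the remaining proofs are in Section 6. Section 7 summarizes the results and Section 8 discusses earlier work.

## 1 Setup and Motivation

Let $\mathcal W\subset\mathbb R^d$ be the closed Euclidean ball of diameter $R$ centered at the origin. We consider the problem
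$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\mathbb E_\xi f(w,\xi),$$
and let $w_*$ be a minimizer. The upper bounds hold equally for any compact convex domain of diameter $R$.

**Assumption 1.** Each $f(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex and $F$ is finite. A measurable choice of subgradients $g(w,\xi)\in\partial f(w,\xi)$ is fixed, with $\|g(w,\xi)\|\le G$.

The algorithm has two oracles.

- The **full oracle** $\mathcal O_f$ returns the subgradient $\nabla F(w):=\mathbb E_\xi\, g(w,\xi)$ at a requested $w\in\mathbb R^d$.
- The **stochastic oracle** $\mathcal O_s$ draws a fresh $\xi$. Before the next draw, the algorithm may evaluate $g(\cdot,\xi)$ at $q$ adaptively chosen points.

We write $q=\infty$ when the algorithm receives the entire functions $f(\cdot,\xi)$ and $g(\cdot,\xi)$ and may keep them. This is the function oracle assumed in [1], although the algorithms there use only $q=2$.

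Let $\mathcal E_q(m,T)$ be the minimax value of $\mathbb EF(\widehat w)-F(w_*)$ under Assumption 1, over randomized algorithms that call $\mathcal O_f$ at most $m$ times and $\mathcal O_s$ at most $T$ times. Running the subgradient method with the more plentiful oracle gives $O(GR/\sqrt{m+T})$. Our question is the following.

> *Without smoothness, can the two oracles together do better than either alone? If so, how does the gain depend on the number of full subgradients and on how much of each sampled function is seen?*

Table 1 gives the answer for bounded $q$.

| Full subgradients $m$ | $0$ | $1$ | $2$ | from $\log_2\log_2 (4T)$ to $d/8$ |
|---|---|---|---|---|
| Minimax error | $T^{-1/2}$ | $d^{1/4}T^{-3/4}$ | $d^{3/8}T^{-7/8}$ | $d^{1/2}T^{-1}$ |

*Table 1: Minimax error up to logarithmic factors, for $T\ge d$, fixed finite $q\ge2$, and $G=R=1$.*

Throughout, $Z$ denotes a standard Gaussian vector in $\mathbb R^d$, $[x]_+=\max(x,0)$, and $\Pi$ is the projection onto $\mathcal W$.

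## 2 The PerturbedMixed Algorithm

We measure the quality of a point $y\in\mathcal W$ by its linearized gap
$$\Phi(y)=\langle\nabla F(y),y-w_*\rangle\ \ge\ F(y)-F(w_*).$$
Let $B_\xi(u,y)=f(u,\xi)-f(y,\xi)-\langle g(y,\xi),u-y\rangle\ge0$. By convexity, $\langle g(w,\xi),u-w\rangle\le f(u,\xi)-f(w,\xi)$ and $\langle g(y,\xi),w-y\rangle\le f(w,\xi)-f(y,\xi)$. Adding these gives
$$\langle g(w,\xi)-g(y,\xi),\,u-w\rangle\le B_\xi(u,y)\qquad\text{for all }w.\tag{1}$$
Moreover,
$$\mathbb E_\xi B_\xi(w_*,y)=F(w_*)-F(y)+\Phi(y)\le\Phi(y).\tag{2}$$

These inequalities take the place of smoothness. The difference $g(w,\xi)-g(y,\xi)$ may be long. However, if the anchor $y$ is good, the positive part of its inner product with $w_*-w$ is small on average, wherever $w$ lies.

To use this one-sided information, we pass each difference through the function
$$\psi_\alpha(x)=x+\alpha[x]_+$$
and play the mean of a randomly perturbed leader. By (1) and (2), the kink in $\psi_\alpha$ costs $w_*$ at most $\alpha\Phi(y)$ per step in expectation. In return, it offsets the instability of the leader.

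For $T\ge\max(d,8)$, set
$$M=\min\{m,\lfloor\log_2\log_2(4T)\rfloor\},\qquad \tau=\sqrt{8\ln(eT/d)},$$
$$n_k=\lceil2^{k-M-2}T\rceil,\qquad \alpha_k=\tfrac14(d/T)^{2^{-k-1}},\qquad \sigma_k=\frac{10G\tau}{\alpha_k},\qquad\mu_k=\frac{\sigma_k\sqrt d}{R}.$$

**Algorithm 1 (PerturbedMixed).**

1. Run $n_0$ steps of projected stochastic subgradient descent with step size $R/(G\sqrt{n_0})$. Let $y_0$ be a uniformly random one of its $n_0$ query points.
2. For $k=1,\dots,M$:
   - Set $y=y_{k-1}$ and call $\mathcal O_f$ for $c=\nabla F(y)$.
   - For $t=1,\dots,n_k$, compute
   $$w_t=\mathbb E_Z\mathop{\arg\min}_{w\in\mathcal W}\Big\{\frac{\mu_k}2\|w-y\|^2+\langle tc-\sigma_kZ,w\rangle+\sum_{j<t}\psi_{\alpha_k}(\langle\delta_j,w-w_j\rangle)\Big\},\tag{3}$$
   then call $\mathcal O_s$ and set $\delta_t=g(w_t,\xi_t)-g(y,\xi_t)$.
   - Draw $y_k$ uniformly from $w_1,\dots,w_{n_k}$.
3. Return $y_M$.

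Define
$$\rho_m=\frac{GR\sqrt d}{T}\Big(\frac Td\Big)^{2^{-m-1}}.$$

**Theorem 1.** *Let $T\ge\max(d,8)$ and $m\ge0$. Algorithm 1 uses at most $m$ full subgradients and at most $T$ samples, each evaluated at most twice. Its output satisfies*
$$\mathbb EF(y_M)-F(w_*)\le1280\,\tau\rho_m .$$

For $d\le T<8$, every point of $\mathcal W$ satisfies this bound. The theorem counts oracle calls only. The expectation in (3) is over a known convex program and needs no further calls.

## 3 The ReusedMixed Algorithm

We next look for a gain from evaluating each sample many times. For this we smooth the losses by a Gaussian perturbation. The bias of smoothing is measured by the following parameter.

**Assumption 2.** There is an integer $\omega\ge1$ such that $\mathbb E_Zf(w+sZ,\xi)\le f(w,\xi)+\omega Gs$ for all $w$, $\xi$ and $s>0$.

Assumption 1 implies this with $\omega=\lceil\sqrt d\rceil$. For convex functions of a single linear form, such as the hinge loss, $\omega=1$ suffices. For maxima of $L\ge2$ affine functions with slopes of norm at most $G$, one can take $\omega=\lceil\sqrt{2\ln L}\rceil$.

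The full oracle does not return gradients of the smoothed objective. We therefore query it at $r$ perturbed anchors, and evaluate every sample of the epoch at *the same* $r$ anchors. The error caused by using only $r$ perturbations then cancels in the conditional mean of each step, and it contributes only $O(G^2/r)$ to the variance.

For an integer $r\ge1$ and $T\ge\omega r$, set
$$K=\omega r,\qquad n=\lfloor T/K\rfloor,\qquad \eta=\frac{R}{4GK\sqrt{\omega n}},\qquad s=8\eta G,\qquad A_k=\frac{k(k+1)}2 .$$

**Algorithm 2 (ReusedMixed).**

1. Set $y_0=v=0$.
2. For $k=1,\dots,K$:
   - Set $y=y_{k-1}$ and draw independent standard Gaussian vectors $Z_1,\dots,Z_r$. Compute $c=\frac1r\sum_j\nabla F(y+sZ_j)$.
   - For $t=1,\dots,n$, set $z_t=\Pi(v-\eta kc)$ and $w_t=(A_{k-1}y+kz_t)/A_k$. Call $\mathcal O_s$, draw fresh standard Gaussian vectors $Z'_1,\dots,Z'_r$, and set
   $$\delta_t=\frac1r\sum_{j=1}^r\big[g(w_t+sZ'_j,\xi_t)-g(y+sZ_j,\xi_t)\big],\qquad v\leftarrow\Pi\big(v-\eta k(c+\delta_t)\big).$$
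   - Set $y_k=\frac1n\sum_tw_t$.
3. Return $y_K$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 uses $\omega r^2$ full subgradients and at most $T$ samples, each evaluated $2r$ times. Its output satisfies*
$$\mathbb EF(y_K)-F(w_*)\le\frac{12\,GR}{\sqrt{rT}}.$$

**Remark.** If $T<\omega r$, then $\omega r^2$ steps of the full subgradient method attain the same bound. So with $q=\infty$ and $m\ge\omega$, the choice $r=\lfloor\sqrt{m/\omega}\rfloor$ gives error $O\big(GR(\omega/m)^{1/4}/\sqrt T\big)$ for every $T$. For the hinge loss this is $O(GR\,m^{-1/4}T^{-1/2})$ in every dimension.

## 4 Impossibility Theorems and Minimax Rates

The first lower bound shows that the exponent in Theorem 1 is right for every fixed $m$, even with the function oracle.

**Theorem 3.** *For all $m\ge0$ and $T\ge d$, we have $\mathcal E_\infty(m,T)\ge32^{-m}\rho_m/128$.*

The second covers large $m$ and shows the role of $q$.

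**Theorem 4.** *Let $1\le m\le d/8$, $T\ge1$ and $1\le q\le\infty$, and put $N=T\min(q,m)$. Then*
$$\mathcal E_q(m,T)\ge\frac{GR}{200}\min\Big\{\frac1{\sqrt{m+N}},\ \frac{\sqrt d}{N}\Big\}.$$

Together with the upper bounds, these answer the question of Section 1.

**Corollary 5 (Bounded number of evaluations).** *Fix $2\le q<\infty$ and let $m\le d/8$. If $T\ge d$, then*
$$\frac{c_q\,\rho_m}{\log_2^5(2T/d)}\ \le\ \mathcal E_q(m,T)\ \le\ C\rho_m\sqrt{\ln(eT/d)},$$
*where $C$ is absolute and $c_q>0$ depends only on $q$. If $1\le T\le d$ and $m\ge1$, then $\mathcal E_q(m,T)=\Theta_q(GR/\sqrt{m+T})$.*

*Proof.* Let $T\ge d$. The upper bound is Theorem 1. If $2^m\le\log_2(2T/d)$, the lower bound follows from Theorem 3. Otherwise $m\ge1$ and $\rho_m\le2GR\sqrt d/T$. Since $m\le d\le T$, Theorem 4 then gives $\Omega_q(GR\sqrt d/T)$.

For $T\le d$ we have $\sqrt d/N\ge1/(q\sqrt T)$, so Theorem 4 matches the subgradient method. ∎

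Theorem 3 also shows that $(1-o(1))\log_2\log_2(T/d)$ full subgradients are necessary to come within a factor polylogarithmic in $T/d$ of $GR\sqrt d/T$.

**Corollary 6 (Many evaluations).** *If $q\ge2$ and $\lceil\sqrt d\rceil q^2\le m\le qT\le d/8$, then $\mathcal E_q(m,T)=\Theta(GR/\sqrt{qT})$, with absolute constants. Moreover, for $T=d\ge8$ and $m=\lfloor d/8\rfloor$,*
$$\mathcal E_\infty(m,T)=O(GR\,d^{-5/8}),\qquad\text{while}\qquad\mathcal E_q(m,T)=\Omega_q(GR\,d^{-1/2})\ \text{ for every finite }q.$$

*Proof.* For the upper bounds take $\omega=\lceil\sqrt d\rceil$, and use Theorem 2 with $r=\lfloor q/2\rfloor$ and the remark following it, respectively. Both lower bounds follow from Theorem 4. ∎

## 5 Analysis of Convergence Rate

### 5.1 Analysis of PerturbedMixed

The proof of Theorem 1 is by induction over the epochs. The induction step is the following.

**Theorem 7.** *For every epoch $k$ of Algorithm 1,*
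$$\mathbb E\,\Phi(y_k)\le\alpha_k\,\mathbb E\,\Phi(y_{k-1})+\frac{20\tau GR\sqrt d}{\alpha_kn_k}.$$

We first deduce the convergence rate from it.

*Proof of Theorem 1.* The number of samples is $\sum_{k=0}^Mn_k\le T/2+M+1\le T$. Put $\epsilon_k=640\tau\,2^{M-k}\rho_k$. We claim that $\mathbb E\Phi(y_k)\le\epsilon_k$.

The standard bound on the linearized regret of projected subgradient descent gives
$$\mathbb E\Phi(y_0)\le GR/\sqrt{n_0}\le2^{(M+2)/2}\rho_0\le\epsilon_0.$$
For $k\ge1$ we have $\alpha_k\rho_{k-1}=\rho_k/4$, so $\alpha_k\epsilon_{k-1}=\epsilon_k/2$. Also,
$$\frac{20\tau GR\sqrt d}{\alpha_kn_k}\le80\tau\,2^{M-k+2}\rho_k=\frac{\epsilon_k}2.$$
The claim follows from Theorem 7. Finally, if $M<m$, then $2^{M+1}>\log_2(4T)$, and so $\rho_M\le2GR\sqrt d/T\le2\rho_m$. ∎

Theorem 7 rests on two lemmas. The first says that shifting a Gaussian costs almost nothing, provided the length of the shift can be adjusted slightly after the Gaussian is seen. It is proved in Section 6.1.

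**Lemma 8.** *Let $0<\alpha\le1$, $\tau\ge1$ and $\sigma,\mu>0$. Let $h:\mathbb R^d\to\mathbb R$ be convex with $(1/\mu)$-Lipschitz gradient, and suppose $\mathbb E\nabla h(\sigma Z)=0$. If $\|\delta\|\le\alpha\sigma/(5\tau)$, then*
$$\mathbb E\min_{1\le\lambda\le1+\alpha}h(\sigma Z-\lambda\delta)\le\mathbb Eh(\sigma Z)+\frac{10\|\delta\|^2}{\mu}e^{-\tau^2/8}.$$

The second is a deterministic regret bound. We drop the epoch index.

**Lemma 9.** *Let $w_t$ be given by (3), with $\sigma=10G\tau/\alpha$ and arbitrary vectors $\delta_t$ of norm at most $2G$. For every $u\in\mathcal W$,*
$$\sum_{t=1}^n\langle c+\delta_t,w_t-u\rangle\le\alpha\sum_{t=1}^n[\langle\delta_t,u-w_t\rangle]_++\frac{\mu R^2}2+\frac{\sigma^2d}{2\mu}+\frac{40nG^2}{\mu}e^{-\tau^2/8}.$$

*Proof.* Define
$$H_t(w)=\frac\mu2\|w-y\|^2+\sum_{j\le t}\big[\langle c,w-w_j\rangle+\psi_\alpha(\langle\delta_j,w-w_j\rangle)\big],$$
$$\Psi_t=\mathbb E_Z\max_{w\in\mathcal W}\{\sigma\langle Z,w\rangle-H_t(w)\}.$$
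Dropping the constraint gives $\Psi_0\le\sigma^2d/(2\mu)$. Taking $w=u$ gives $\Psi_n\ge-H_n(u)$. It therefore suffices to prove
$$\Psi_t\le\Psi_{t-1}+40G^2e^{-\tau^2/8}/\mu.\tag{4}$$

Let
$$h(z)=\max_{w\in\mathcal W}\{\langle z-c,w-w_t\rangle-H_{t-1}(w)\},$$
and let $X(z)$ be the maximizer. Since $H_{t-1}$ is $\mu$-strongly convex, $h$ is convex and its gradient $X(z)-w_t$ is $(1/\mu)$-Lipschitz. By (3), $\mathbb EX(\sigma Z)=w_t$. Hence $\mathbb E\nabla h(\sigma Z)=0$, and
$$\mathbb Eh(\sigma Z)=\mathbb E\big[\sigma\langle Z,X(\sigma Z)\rangle-H_{t-1}(X(\sigma Z))\big]\le\Psi_{t-1}.$$

On the other hand, $\psi_\alpha(x)=\max_{1\le\lambda\le1+\alpha}\lambda x$. Using $\mathbb E\langle Z,w_t\rangle=0$ and $\max\min\le\min\max$, we obtain
$$\Psi_t\le\mathbb E\min_{1\le\lambda\le1+\alpha}h(\sigma Z-\lambda\delta_t).$$
Since $\|\delta_t\|\le2G=\alpha\sigma/(5\tau)$, Lemma 8 yields (4). ∎

*Proof of Theorem 7.* Apply Lemma 9 with $u=w_*$ and take expectations. The point $w_t$ is determined before $\xi_t$ is drawn, so the conditional mean of $c+\delta_t$ is $\nabla F(w_t)$. The left side therefore has expectation $n\,\mathbb E\Phi(y_k)$. By (1) and (2), the first term on the right has expectation at most $\alpha n\,\mathbb E\Phi(y_{k-1})$.

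With $\mu=\sigma\sqrt d/R$, the next two terms sum to $\sigma R\sqrt d$. Since $ne^{-\tau^2/8}\le d$ and $\sigma\ge10G$, the last term is also at most $\sigma R\sqrt d$. Dividing by $n$ and substituting $\sigma=10G\tau/\alpha$ completes the proof. ∎

### 5.2 Analysis of ReusedMixed

*Proof of Theorem 2.* Let $\tilde f(w,\xi)=\mathbb E_Zf(w+sZ,\xi)$ and $\tilde F=\mathbb E_\xi\tilde f$. Then $F\le\tilde F\le F+\omega Gs$. The $L_1$ distance between the densities of $w+sZ$ and $y+sZ$ is at most $\|w-y\|/s$, so $\nabla\tilde f(\cdot,\xi)$ is $(G/s)$-Lipschitz. The standard inequality for smooth convex functions [2, Theorem 2.1.5] gives
$$\mathbb E_\xi\|\nabla\tilde f(w,\xi)-\nabla\tilde f(y,\xi)\|^2\le\frac{2G}s\tilde B(y,w),\tag{5}$$
where $\tilde B(y,w)=\tilde F(y)-\tilde F(w)-\langle\nabla\tilde F(w),y-w\rangle$.

*Mean and variance.* Given the past, including $Z_1,\dots,Z_r$, the mean of $c+\delta_t$ is $\nabla\tilde F(w_t)$. Write $\delta_t=e_1+e_2+e_3$, where
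$$e_1=\frac1r\sum_jg(w_t+sZ'_j,\xi_t)-\nabla\tilde f(w_t,\xi_t),$$
$$e_2=\nabla\tilde f(w_t,\xi_t)-\nabla\tilde f(y,\xi_t),\qquad e_3=\nabla\tilde f(y,\xi_t)-\frac1r\sum_jg(y+sZ_j,\xi_t).$$
Given the past and $\xi_t$, the vectors $e_2$ and $e_3$ are determined, while $e_1$ is centered with second moment at most $G^2/r$. The $Z_j$ are independent of $(y,\xi_t)$, so $\mathbb E\|e_3\|^2\le G^2/r$. With (5), we get
$$\mathbb E\|\delta_t\|^2\le\frac{3G^2}r+\frac{4G}s\,\mathbb E\tilde B(y,w_t).\tag{6}$$

*One step.* Let $v^+$ be the updated value of $v$. The optimality conditions of the two projections, and Young's inequality, give
$$\begin{aligned}2\eta k\langle c+\delta_t,v^+-w_*\rangle&\le\|v-w_*\|^2-\|v^+-w_*\|^2-\|v-v^+\|^2,\\2\eta k\langle c,z_t-v^+\rangle&\le\|v-v^+\|^2-\|z_t-v^+\|^2,\\2\eta k\langle\delta_t,z_t-v^+\rangle&\le\eta^2k^2\|\delta_t\|^2+\|z_t-v^+\|^2.\end{aligned}$$
Adding them yields
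$$k\langle c+\delta_t,z_t-w_*\rangle\le\frac{\|v-w_*\|^2-\|v^+-w_*\|^2}{2\eta}+\frac{\eta k^2}2\|\delta_t\|^2.\tag{7}$$
Put $\Delta(w)=\tilde F(w)-\tilde F(w_*)$. Since $k(z_t-w_*)=k(w_t-w_*)+A_{k-1}(w_t-y)$, convexity gives
$$k\langle\nabla\tilde F(w_t),z_t-w_*\rangle\ge A_k\Delta(w_t)-A_{k-1}\Delta(y)+A_{k-1}\tilde B(y,w_t).\tag{8}$$

*Summation.* For $k\ge2$, inserting (6) into (7) produces $\mathbb E\tilde B(y,w_t)$ with coefficient $2\eta k^2G/s=k^2/4\le A_{k-1}$. This is absorbed by the last term of (8). For $k=1$ we use $\|\delta_t\|\le2G$.

Now sum over $t$ and $k$, using $n\Delta(y_k)\le\sum_t\Delta(w_t)$ and $r\le K^3$:
$$nA_K\,\mathbb E\Delta(y_K)\le\frac{R^2}{2\eta}+2\eta G^2n+\frac{3\eta G^2nK^3}{2r}\le\frac{R^2}{2\eta}+\frac{4\eta G^2nK^3}r.$$
We have $A_K\ge K^2/2$, $K/r=\omega$ and $\omega Gs=8\omega\eta G^2$. Therefore
$$\mathbb EF(y_K)-F(w_*)\le\frac{R^2}{\eta nK^2}+16\omega\eta G^2=\frac{8GR}{\sqrt{rnK}}.$$
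The theorem follows because $nK\ge T/2$. ∎

## 6 Proofs of Lemma 8 and the Lower Bounds

### 6.1 Proof of Lemma 8

Assume $\delta\ne0$. Put $a=\|\delta\|$, $b=(1+\alpha)a$ and $\nu=-\delta/a$. Let $D(z)=\langle\nabla h(z),\nu\rangle$, with positive and negative parts $D_+$ and $D_-$. Since $x\mapsto D(z+x\nu)$ is nondecreasing,
$$\min_{a\le x\le b}h(z+x\nu)-h(z)=\int_0^aD_+(z+x\nu)\,dx-\int_0^bD_-(z+x\nu)\,dx.\tag{9}$$

Let $\zeta=\langle Z,\nu\rangle$ and $L_x=\exp(x\zeta/\sigma-x^2/(2\sigma^2))$. A Gaussian change of measure gives $\mathbb ED_\pm(\sigma Z+x\nu)=\mathbb E[D_\pm(\sigma Z)L_x]$. Set
$$I_+=\int_0^aL_x\,dx,\qquad I_-=\int_0^bL_x\,dx,\qquad\kappa=(1+\alpha/2)a.$$
Because $\mathbb ED(\sigma Z)=0$, the expectation of (9) at $z=\sigma Z$ equals
$$\mathbb E\big[D_+(\sigma Z)(I_+-\kappa)+D_-(\sigma Z)(\kappa-I_-)\big].\tag{10}$$

Let $\gamma=a/\sigma\le\alpha/(5\tau)\le1/5$. Using $e^x\ge1+x$ and $b\le2a$, we have
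$$I_+\le ae^{\gamma|\zeta|},\qquad I_-\ge b\big(1-\gamma|\zeta|-\tfrac23\gamma^2\big).$$

If $|\zeta|\le\tau$, then $I_+\le ae^{\alpha/5}\le\kappa$ and $I_-\ge(1+\alpha)(1-\alpha/4)a\ge\kappa$. The integrand in (10) is then nonpositive.

If $|\zeta|>\tau\ge1$, then both $I_+-\kappa$ and $\kappa-I_-$ are at most $3a\gamma|\zeta|e^{|\zeta|/5}$. By the Cauchy–Schwarz inequality, (10) is at most
$$3a\gamma\,\big(\mathbb ED(\sigma Z)^2\big)^{1/2}\big(\mathbb E\,\zeta^2e^{2|\zeta|/5}\mathbf 1\{|\zeta|>\tau\}\big)^{1/2}.$$

The Gaussian Poincaré inequality gives $\mathbb ED(\sigma Z)^2\le\sigma^2/\mu^2$. For the last factor we use
$$\mathbf 1\{|\zeta|>\tau\}\le e^{(\zeta^2-\tau^2)/4},\qquad \tfrac25|\zeta|\le\tfrac18\zeta^2+\tfrac8{25},\qquad\mathbb E\,\zeta^2e^{3\zeta^2/8}=8.$$
Thus (10) is at most $3(8e^{8/25})^{1/2}a^2e^{-\tau^2/8}/\mu\le10a^2e^{-\tau^2/8}/\mu$. ∎

### 6.2 Proof of Theorem 3

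We hide $m+1$ bits in each coordinate. The samples carry little information about them, and a full subgradient reveals them only up to the first bit at which the query is wrong.

**A family on the line.** Put $Q=T/d\ge1$ and
$$a_j=\tfrac18\,4^{-j}Q^{-1+2^{-j-1}},\qquad j=0,\dots,m.$$
These numbers satisfy
$$\sum_{l>j}a_l\le\tfrac43a_{j+1}\le\tfrac13a_j,\qquad a_0^2=\frac1{64Q},\qquad\frac{a_{j+1}^2}{a_j}=\frac{4^{-j}}{128Q}\qquad(j<m).\tag{11}$$

For $x\in[0,1)$, let $x_0,\dots,x_{m-1}\in\{\pm1\}$ encode its first $m$ binary digits, with $+1$ standing for the digit one. For $\theta=(\theta_0,\dots,\theta_m)\in\{\pm1\}^{m+1}$, let $I_j$ be the dyadic interval $\{x\in[0,1):x_l=\theta_l\text{ for all }l<j\}$. On $[0,1)$ define
$$S_*(x)=\sum_{j<m}a_jx_j,\qquad S_\theta(x)=S_*(x)-\sum_{j\le m}a_j\theta_j\mathbf 1\{x\in I_j\}.$$
Extend both functions by $-1$ for $x<0$ and by $+1$ for $x\ge1$.

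Their jumps lie on the grid $2^{-m}\mathbb Z\cap[0,1]$. At an interior grid point where $x_j$ is the first digit to change, $S_*$ jumps by $2a_j-2\sum_{j<l<m}a_l\ge\frac43a_j$. The jump of $S_\theta$ is the same unless the point is the midpoint of $I_j$. There it differs by at most $\frac43a_{j+1}$, so it is still at least $a_j$. At $0$ and $1$, both functions jump by at least $\frac23$, and their jumps differ by at most $\frac43a_0$.

Hence $(1+S_*)/2$ and $(1+S_\theta)/2$ are the distribution functions of laws $P_*$ and $P_\theta$ on the grid. By (11),
$$\chi^2(P_*\|P_\theta)=\sum_x\frac{(P_*(x)-P_\theta(x))^2}{P_\theta(x)}\le\frac83a_0^2+\sum_{j<m}\frac{a_{j+1}^2}{a_j}\le\frac1{16Q}.\tag{12}$$

The function $\varphi_\theta(x)=\mathbb E_{\xi\sim P_\theta}|x-\xi|$ has right derivative $S_\theta$. If the digits of $x\in[0,1)$ first disagree with $\theta$ at an index $J<m$, then
$$S_\theta(x)=2a_Jx_J+\sum_{J<j<m}a_jx_j.\tag{13}$$
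This has sign $x_J$ and absolute value at least $a_m$. On $I_m$ we have $S_\theta=-a_m\theta_m$. So the minimizer $x_\theta$ of $\varphi_\theta$ is the right endpoint of $I_m$ if $\theta_m=1$, and the left endpoint otherwise. Moreover,
$$\varphi_\theta(x)-\varphi_\theta(x_\theta)\ge a_m|x-x_\theta|.\tag{14}$$

**The problem in $\mathbb R^d$.** Let $b=R/\sqrt d$ and $x^i=w_i/b+1/2$. Draw $\theta^1,\dots,\theta^d$ independently and uniformly. A sample consists of a uniform index $i$ and a point $\xi\sim P_{\theta^i}$. Its loss is $Gb|x^i-\xi|$, with subgradient $Ge_i$ if $x^i\ge\xi$ and $-Ge_i$ otherwise. Then
$$F(w)=\frac{Gb}d\sum_i\varphi_{\theta^i}(x^i),\qquad[\nabla F(w)]_i=\frac GdS_{\theta^i}(x^i).$$
The minimizer lies in $[-b/2,b/2]^d\subset\mathcal W$.

**The error in one coordinate.** Fix $i$ and the parameters of the other coordinates, and write $\theta=\theta^i$. Give the algorithm all $T$ samples in advance, and assume it makes exactly $m$ full queries. Let $U_\theta$ be the set of realizations of the samples and the internal randomness for which the algorithm, run against the full oracle of $\theta$, returns $|\widehat x^i-x_\theta|\ge2^{-m-1}$.

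Every realization belongs to some $U_\theta$. To see this, construct $\theta$ as the algorithm runs. For $k=0,\dots,m-1$, let $x$ be the rescaled $i$th coordinate of query $k+1$. Set $\theta_k=-x_k$, or choose $\theta_k$ arbitrarily if $x\notin[0,1)$. By (13), the answer depends only on $\theta_0,\dots,\theta_k$, so the construction is consistent. After $m$ queries the output is determined. Choose $\theta_m$ so that $x_\theta$ is the endpoint of $I_m$ farther from it.

Let $\mathbb P_\theta$ be the law of the realization, and let $\mathbb P_*$ be its law with $P_*$ in place of $P_\theta$. A sample involves coordinate $i$ with probability $1/d$, so (12) gives
$$1+\chi^2(\mathbb P_*\|\mathbb P_\theta)\le\Big(1+\frac1{16T}\Big)^T\le2.$$
By the Cauchy–Schwarz inequality, $\mathbb P_\theta(U_\theta)\ge\frac12\mathbb P_*(U_\theta)^2$. The $2^{m+1}$ sets $U_\theta$ cover all realizations, so the average of $\mathbb P_*(U_\theta)$ is at least $2^{-m-1}$. By Jensen's inequality, the average of $\mathbb P_\theta(U_\theta)$ is at least $2^{-2m-3}$.

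Using (14) and summing over $i$, the expected error is at least
$$Gb\,a_m\,2^{-m-1}\,2^{-2m-3}=32^{-m}\rho_m/128.\qquad∎$$

### 6.3 Proof of Theorem 4

Let $L=8m$ and $J=\min(2q,L)$, so that $TJ\le8N$. Set
$$k=\min\Big\{\Big\lfloor\frac dL\Big\rfloor,\Big\lceil\frac{4TJ}L\Big\rceil\Big\},\qquad p=\min\Big\{\frac1k,\frac L{4TJ}\Big\},\qquad b=\frac R{2\sqrt{kL}}.$$
Choose $k$ disjoint blocks of $L$ coordinates. Attach an independent uniform sign $\theta_j$ to each of these coordinates. For a block $V$, let
$$h_V(w)=\max_{j\in V}\,[b-\theta_jw_j]_+.$$
The sampled loss is $Gh_V$ with probability $p$ for each block $V$, and is zero with the remaining probability. The point with $w_j=b\theta_j$ on the blocks and zeros elsewhere lies in $\mathcal W$, so $F(w_*)=0$.

We select subgradients as follows. Scan the coordinates of $V$ in order of decreasing $|w_j|$, breaking ties by index, and stop at the first $j$ with $\theta_jw_j\le0$. This $j$ attains the maximum in $h_V$, and we select $-\theta_je_j$. If there is no such $j$, the whole block has been scanned, and we select a subgradient by any fixed rule.

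Reveal every scanned sign to the algorithm. Also reveal the block of each sample and, if $q=\infty$, all its signs. The oracle answers are determined by the revealed information, and the unrevealed signs remain independent and uniform.

Each newly revealed sign stops the scan with conditional probability at least $1/2$. So a scan reveals at most two new signs in expectation. A full query scans each block once. A sample involves a given block with probability $p$, and then reveals at most $J$ of its signs in expectation. The expected number of signs revealed in a given block is therefore at most
$$2m+pTJ\le L/2.$$

By Markov's inequality, with probability at least $1/2$ some sign $\theta_j$ of the block is never revealed. On that event, the conditional expectation of $h_V(\widehat w)$ is at least that of $b-\theta_j\widehat w_j$, which is $b$. Hence
$$\mathbb EF(\widehat w)\ge\frac{Gbkp}2=\frac{GR\,kp}{4\sqrt{kL}}.$$

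There are two cases.

- If $k=\lceil4TJ/L\rceil$, then $kp=1$ and $kL\le32N+8m$. The error is at least $GR/(23\sqrt{m+N})$.
- Otherwise $kp=kL/(4TJ)$ and $kL\ge d/2$. The error is at least $GR\sqrt{d/2}/(128N)\ge GR\sqrt d/(200N)$. ∎

## 7 Summary

We have shown that mixed optimization does not need smoothness. With a bounded number $q\ge2$ of evaluations per sample, full subgradients begin to combine with samples once $T$ exceeds $d$. Each full subgradient then halves the exponent that separates the error from $\sqrt d/T$, and no number of them up to $d/8$ goes below that order. With more evaluations per sample this limit can be broken, and in the range of Corollary 6 each evaluation is worth as much as a fresh sample.

Two gaps remain. Corollary 5 is tight only up to logarithmic factors. Also, for $q=\infty$ and large $m$ we have not determined the dependence on $m$. When $d\ge mT$, our upper and lower bounds are of order $(\omega/m)^{1/4}/\sqrt T$ and $1/\sqrt{mT}$, respectively.

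## 8 Bibliographic Notes

**Mixed optimization and variance reduction.** The model is due to Mahdavi, Zhang and Jin [3] and is developed in [1, Chapters 7 and 8]. The same control variate appears in [4]. A footnote in [1] raises the possibility that sampled functions carry more information than sampled gradients, and Corollary 6 shows that they do. For smooth finite sums, a doubly logarithmic number of epochs appears in [5]. Jin, Karmarkar, Sidford and Wang [6] improve the trade-off between full and sample queries by reusing samples. Their finite-sum results assume smoothness and rely on solving subproblems to high accuracy.

For nonsmooth losses, known improvements use proximal oracles [7] or explicit structure that can be smoothed [8]. Under Assumption 1 alone, we know of no earlier guarantee in this model better than $O(GR/\sqrt{m+T})$ before $m$ is large enough for cutting-plane methods [9].

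**Online learning.** Update (3) is a perturbed leader [10]. We analyze it through a Gaussian-smoothed potential as in [11], with a multiplicative stability argument in the spirit of [12]. Low-regret cutting-plane algorithms were introduced by Gollapudi et al. [13], and the optimal $\sqrt d$ regret was obtained in [14, 15]. The closest result to Lemma 9 is due to Sakaue [16], who proves a small-loss bound of this type for the signed regret, with no logarithmic factor. We make no claim to the case $c=0$ of that lemma. Our variant handles a known linear term at no cost, which lets (1) and (2) turn it into a contraction of $\Phi$.

**Smoothing and acceleration.** Algorithm 2 is built from randomized smoothing [17], momentum toward the anchor as in Katyusha [18], and optimistic gradient steps [19]. Randomized smoothing has been combined with variance reduction before [20]. What we add is the separate accounting of samples, evaluations and unsmoothed full queries, together with the matching lower bound in $q$.

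**Lower bounds.** The exponents in Theorem 3 parallel those of interpolation search [21]. The scanning oracle in Theorem 4 follows the classical approach to randomized lower bounds for nonsmooth optimization [9, 22].
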